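\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathrm{St}(n,p)}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\KL}{K_{\mathrm L}}
\newcommand{\KR}{K_{\mathrm R}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Skw}{\operatorname{Skew}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nb}[1]{\lVert#1\rVert_{\bullet}}
\newcommand{\inp}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Orbit Feedback Gradient Descent:\\ Exact Discrete-Time Stability without Matrix Inversion}
\author{Claude}
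\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback Gradient Descent (FGD) of Bu and Chang trains orthogonal parameters with momentum. Its main theorem says that the tangent bundle of the Stiefel manifold is exponentially attractive. The theorem is local, holds in continuous time, and concerns a system that inverts a matrix. In discrete time, the known guarantees for inverse-free methods have an error floor under persistent gradient noise.
We first construct an inverse-free system in which the tangent bundle attracts every full-rank initial state exponentially.
We then propose Orbit Feedback Gradient Descent (OFGD), a discrete-time method that uses only sums and products and costs $O(np^2)$ per step on $n\times p$ matrices. With a constant step size and an arbitrary bounded gradient sequence, it converges \textit{doubly exponentially, with no error floor}, to a fixed $O(\eta^2)$ deformation of the tangent bundle, where $\eta$ is the step size. The deformed bundle does not depend on the loss or the noise, and neither the radius of attraction nor the step-size condition depends on the dimensions. A lower bound shows that a deformation is unavoidable for polynomial updates.
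\end{abstract}

\section*{Introduction}
Orthogonality constraints are usually maintained with a matrix decomposition or a linear solve. \citet{bu} proposed to use feedback instead. They extend the dynamics of gradient descent with momentum from the tangent bundle of the Stiefel manifold to the ambient space. For the parameter $\theta$ and the momentum $\phi$, they measure the violation of the constraints by
\begin{equation}\label{eq:V}
V(\theta,\phi)=\frac{k_1}{4}\norm{\theta^T\theta-I}^2+\frac{k_2}{2}\norm{\Sym(\theta^T\phi)}^2,\qquad k_1,k_2>0.
\end{equation}
Their main theorem states that $V$ decays like $e^{-\alpha t}$ along every trajectory that starts with $V<k_1/4$, where $\alpha$ is the feedback coefficient.

This theorem has three restrictions. It requires $\norm{\theta^T\theta-I}<1$ in the Frobenius norm. Its vector field contains $(\theta^T\theta)^{-1}$, which the implementation replaces by a polynomial. Most importantly, it is a statement about continuous time. For the implemented algorithm, Bu and Chang assume that the momentum stays bounded and conclude that $\theta$ stays near the manifold.

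Later inverse-free methods have sharper guarantees of the same kind. Their bounds on the constraint residual consist of a decaying transient and a floor that is a power of the step length. The floor vanishes if the steps tend to zero, but it persists under gradient noise at a constant learning rate. There is a reason for this: the Stiefel manifold is bounded, so it contains no nonconstant polynomial curve.

In this paper, we show that momentum offers a way around this obstruction. The tangent bundle of the circle is a cylinder, and a slight bending turns the cylinder into a hyperboloid. The hyperboloid carries two families of straight lines. By alternating between them, one can travel around it with polynomial updates and never leave it. For a general Stiefel manifold, the role of the hyperboloid is played by an adjoint orbit of the indefinite orthogonal group $O(n,p)$. We build an optimizer that moves exactly on this orbit, and a feedback that makes the orbit attractive.

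Our contributions are as follows.
\begin{itemize}
\item In continuous time, we remove the inversion and enlarge the region of attraction to \textit{all full-rank states}. The attractor, the dynamics on it, and the exponent $\alpha$ are those of Bu and Chang (Theorem~\ref{thm:cont}).
\item In discrete time, we prove \textit{doubly exponential convergence with no error floor} to a deformed tangent bundle, for every bounded gradient sequence. Boundedness of the momentum is part of the conclusion (Theorem~\ref{thm:main}, the main result).
\item We give an explicit error floor for every polynomial method with respect to the undeformed constraint, so \textit{a deformation is necessary} (Lemma~\ref{lem:floor}).
\item We show that the method retains the $O(np^2)$ cost of FGD and has the usual nonconvex convergence rates (Theorems~\ref{thm:cost} and~\ref{thm:opt}).
\end{itemize}

\section*{Related Work}
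FGD is based on the Feedback Integrators of \citet{chang}, whose discretizations have attractors that contain the constraint set and shrink to it with the step size. \citet{bae} obtain positive invariance of small sublevel sets for such discretizations.

\medskip\noindent\textbf{Continuous Time.}
The landing flow of \citet{ap} is inverse-free. \citet{gao} prove that it reaches the Stiefel manifold from every full-rank matrix, by showing that the eigenvalues of $\theta^T\theta$ follow a logistic equation. We reuse this argument. Their flow has no momentum, and the momentum variant of \citet{ap} treats square matrices, with a skew-symmetric matrix as the momentum. The damped-constraint dynamics of \citet{gulliksson} require a Sylvester equation to be solved. Theorem~\ref{thm:cont} stabilizes both equations of the tangent bundle for all $n\ge p$ without any solve.

\medskip\noindent\textbf{Discrete Time.}
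\citet{kong} preserve the tangent bundle exactly, using an inverse matrix square root. \citet{ap} observed that there is no polynomial retraction, and Lemma~\ref{lem:floor} is a quantitative form of their observation. Landing algorithms therefore work in a neighborhood of the manifold \citep{avga,zhang}. Two recent results are closest to ours. For a momentum method with tangential step $\eta$, \citet[Lemma~13]{zeng} prove a pathwise recursion $d_{k+1}\le qd_k+O(\eta^2)$, with $q<1$, for the spectral-norm residual $d_k$. With one Newton--Schulz iteration per step, \citet[Lemma~3.3]{su} bound the residual by the fourth power of a vanishing step-length bound. These estimates confine the iterates to a tube. Theorem~\ref{thm:main} has no additive term, and its attractor has the dimension of the tangent bundle. Classical persistence of invariant manifolds \citep{hlw} does not give this, since the persisting manifold depends on the map, and hence on the loss.

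\medskip\noindent\textbf{Adjoint Orbits.}
The geometry that we use is known. \citet{fj} describe the cotangent bundle of the Stiefel manifold through angular momenta, as a coadjoint orbit of a semidirect product. Hyperbolic adjoint orbits are diffeomorphic to cotangent bundles of flag manifolds \citep{azad,ggs}, and \citet{baez} deform one kind of orbit into the other. Integrators that preserve orbits are usually implicit or use matrix exponentials; see, e.g., \citet{viviani}. We also use Strang splitting \citep{hlw}, a correction of Newton--Schulz type \citep{higham}, and the doubling trick behind Whitehead's lemma. To our knowledge, what is new is the use of the orbit as an exact attractor of a polynomial optimizer.

\section*{Preliminaries}
We write $\inp{A,B}=\operatorname{tr}(A^TB)$, $[A,B]=AB-BA$, $\Sym A=\frac12(A+A^T)$, and $\Skw A=\frac12(A-A^T)$. For $n\ge p$, the Stiefel manifold is $\St=\{\theta\in\R^{n\times p}:\theta^T\theta=I\}$, and its tangent bundle is $T\St=V^{-1}(0)$. Throughout,
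\[
E=\theta^T\theta-I,\qquad f_\theta(x)=x-\theta\Sym(\theta^Tx).
\]
For $\theta\in\St$, the map $f_\theta$ is the orthogonal projection onto the tangent space, and $\grad\cL(\theta)=f_\theta(\nabla\cL(\theta))$. For $\theta$ of full rank, $Q=\theta(\theta^T\theta)^{-1/2}$ denotes its polar factor, which appears only in the analysis.

The Frobenius norm is $\norm{\cdot}$ and the spectral norm is $|\cdot|$. A statement with $\nb{\cdot}$ holds for each of these two norms. For example, $\nb{\theta-Q}\le\nb{E}$. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $O(y)$ for a matrix $M$ with $\nb{M}\lesssim y$. Our expansions are finite sums of products, whose number and lengths do not depend on $n$ or $p$. We estimate them by $\nb{ABC}\le|A|\nb{B}|C|$, and we estimate differences of products by telescoping. This is why the constants are absolute.

\section*{Orbit Feedback Gradient Descent}
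We wish to minimize a loss $\cL$ over $\St$, where $\nabla\cL$ is locally Lipschitz on $\R^{n\times p}$. With learning rate $\eta>0$ and momentum coefficient $\gamma>0$, the dynamics of \citet{bu} on $T\St$ are
\begin{equation}\label{eq:orig}
\dot\theta=\phi,\qquad \dot\phi=-\theta\phi^T\phi-\big(\gamma\phi+\grad\cL(\theta)\big)/\eta .
\end{equation}
We first extend them to the whole ambient space without inversion. Put
\begin{gather*}
S=\Sym(\theta^T\phi),\qquad A=\Skw(\theta^T\phi),\qquad M=\phi\theta^T-\theta\phi^T,\\
\pi_\theta(g)=\big(g\theta^T-\theta g^T-\theta\Skw(\theta^Tg)\theta^T\big)\theta,
\end{gather*}
and consider, for $\alpha>0$,
\begin{equation}\label{eq:ext}
\begin{aligned}
\dot\theta&=M\theta-\theta A-\tfrac{\alpha}{4}\theta E,\\
\dot\phi&=M\phi-\phi A-\big(\gamma\phi+\pi_\theta(\nabla\cL(\theta))\big)/\eta+\tfrac{\alpha}{4}\big(\phi E-2\theta AE-2\theta S\big).
\end{aligned}
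\end{equation}

\begin{theorem}\label{thm:cont}
System \eqref{eq:ext} agrees with \eqref{eq:orig} on $T\St$. Every trajectory exists for all $t\ge0$ and satisfies
\[
V(\theta(t),\phi(t))\le\frac{V(\theta(0),\phi(0))}{\big(1+\mu(e^{\alpha t/2}-1)\big)^2},\qquad \mu=\lambda_{\min}\big(\theta(0)^T\theta(0)\big).
\]
In particular, every sublevel set of $V$ is forward invariant. If $\theta(0)$ has full rank, the right side is at most $\min(1,\mu)^{-2}e^{-\alpha t}V(\theta(0),\phi(0))$, and the trajectory is bounded and converges exponentially to $T\St$. Otherwise $\theta(t)$ is rank deficient for all $t$.
\end{theorem}

All proofs omitted from this section are in the Supplementary Material below.

We turn to discrete time. Suppose that a method uses only sums and products, with prescribed coefficients and any amount of memory. Fix its state and all gradients but one, and let that gradient be $\tau g$ with $|g|=1$. Any later iterate is then a polynomial in $\tau$, to which the following lemma applies.

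\begin{lemma}\label{lem:floor}
Let $\theta(\tau)$ be a matrix polynomial of degree at most $m$ with $|\theta'(0)|=\lambda>0$. If $0<\lambda G\le 2m$, then
\[
\max_{|\tau|\le G}\big|\theta(\tau)^T\theta(\tau)-I\big|>\Big(\frac{\lambda G}{4m}\Big)^{2m}.
\]
\end{lemma}

Thus no such method can respond to gradients and keep $T\St$ invariant. We therefore deform the bundle. Let $J=\diag(I_n,-I_p)$, let $Z^*=JZ^TJ$, and let $\fg=\{Z:Z^*=-Z\}$. Each $Z\in\fg$ splits into its symmetric and skew parts as
\[
Z=\hat\theta+K,\qquad \hat\theta=\begin{bmatrix}0&\theta\\ \theta^T&0\end{bmatrix},\qquad K=\begin{bmatrix}\KL&0\\0&\KR\end{bmatrix},
\]
with $\theta\in\R^{n\times p}$. We take $Z$ as the state, and we define its velocity, momentum, and residual by
\begin{equation}\label{eq:read}
v=v_\theta(K)=\KL\theta+\tfrac12\theta\KR,\qquad \phi=v/\eta,\qquad R=Z^3-Z .
\end{equation}
To see the meaning of $K$, note that for all $x,\theta\in\R^{n\times p}$,
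\begin{equation}\label{eq:bracket}
[\hat x,\hat\theta]=\diag(x\theta^T-\theta x^T,\;x^T\theta-\theta^Tx),\qquad v_\theta([\hat x,\hat\theta])=f_\theta(x)+xE .
\end{equation}
For $\theta\in\St$, the bracket vanishes when $x$ is a normal vector. Hence, in terms of the angular momentum $K=\eta[\hat\phi,\hat\theta]$, system \eqref{eq:orig} reads
\begin{equation}\label{eq:angular}
\eta\dot\theta=v,\qquad \eta\dot K=-\gamma K-\eta[\hat g,\hat\theta],\qquad g=\grad\cL(\theta).
\end{equation}
Our attractor is the set
\[
\cM=\{Z\in\fg: Z^3=Z,\ \operatorname{rank}Z=2p\}.
\]
The next lemma shows that it is a copy of the tangent bundle, and that it is close to the standard copy.

\begin{lemma}\label{lem:geom}
The set $\cM$ is a submanifold of $\fg$ diffeomorphic to $T\St$, and $0\preceq E\preceq3|K|^2I$ on $\cM$. For an absolute constant $c_0>0$, the map $Z\mapsto(\theta,\phi)$ embeds $\{Z\in\cM:|K|<c_0\}$ in $\R^{n\times p}\times\R^{n\times p}$. Its image $\cM_\eta$ contains $\St\times\{0\}$, and on $\cM_\eta$,
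\[
|\theta^T\theta-I|\lesssim\eta^2|\phi|^2,\qquad|\Sym(\theta^T\phi)|\lesssim\eta^2|\phi|^3 .
\]
\end{lemma}

Algorithm~\ref{alg} moves along $\cM$ and then applies a feedback. It uses the two polynomials
\[
\mathsf e(z)=1+z+\tfrac12z^2,\qquad \Phi(z)=z-\tfrac12(3z^2-2)(z^3-z)=\tfrac12(5z^3-3z^5).
\]
A subscript $k$ refers to the state after $k$ steps, and a superscript $+$ to the state after one step.

\begin{algorithm}[ht]
\caption{Orbit Feedback Gradient Descent}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\eta>0$, $\gamma\in(0,1]$, and a state $Z=\hat\theta+K\in\fg$ (by default $K=0$)
\WHILE{training}
\STATE Receive a gradient estimate $g\in\R^{n\times p}$ and compute $v$ by \eqref{eq:read}
\STATE $Y\leftarrow\diag(\KL,-\frac12\KR)-\gamma\hat v-\eta\hat g$
\STATE $P_{\pm1}\leftarrow\frac12(Z^2\pm Z)$, \quad $P_0\leftarrow I-Z^2$
\STATE $N_+\leftarrow\sum_{i>j}P_iYP_j$, \quad $N_-\leftarrow\sum_{i<j}P_iYP_j$, \quad where $i,j\in\{-1,0,1\}$
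\STATE $U\leftarrow\mathsf e(N_+/2)\,\mathsf e(N_-)\,\mathsf e(N_+/2)$
\STATE $\tilde Z\leftarrow UZU^*$
\STATE $Z\leftarrow\Phi(\tilde Z)$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

In our main theorem the gradients are arbitrary. They may be random, biased, or chosen by an adversary who sees the state.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $n\ge p\ge1$, $0<\gamma\le1$, and $\eta>0$, and let $g_0,g_1,\dots$ be any sequence with $|g_k|\le G$. Suppose that $Z_0\in\fg$ satisfies
\[
|\theta_0^T\theta_0-I|\le c,\qquad \delta:=|K_0|+\eta G/\gamma\le c\sqrt\gamma .
\]
Then the iterates of Algorithm~\ref{alg} satisfy, for all $k\ge0$,
\[
|K_k|\le C\delta,\qquad \nb{R_k}\le2^{\,1-2^k}\nb{R_0},
\]
and there are points $(\bar\theta_k,\bar\phi_k)\in\cM_\eta$ with
\[
\nb{\theta_k-\bar\theta_k}+\eta\nb{\phi_k-\bar\phi_k}\le C\,2^{-2^k}\nb{R_0}.
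\]
In particular, if $\theta_0\in\St$ and $K_0=0$, then $(\theta_k,\phi_k)\in\cM_\eta$ for all $k$.
\end{theorem}

\begin{proof}
We rely on two lemmas. The first relates the residual to the state, and the second describes one step.

\begin{lemma}\label{lem:res}
If $Z\in\fg$ has $|E|\le\frac12$ and $|K|\le1$, then
\begin{gather*}
|R|\lesssim|E|+|K|,\qquad |\Skw R|\lesssim|K|,\qquad \nb{E}\lesssim|K|\nb{K}+\nb{R},\\
[\hat v,\hat\theta]=K+O\big((|K|^2+|R|)\nb{K}+\nb{\Skw R}\big).
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:step}
Put $s=|K|+\eta|g|$ and $s_\bullet=\nb{K}+\eta\nb{g}$. If $Z\in\fg$, $|E|\le\frac12$, and $s\le1$, then $Z^+\in\fg$ and
\begin{align}
\nb{R^+}&\lesssim|R|\nb{R},\qquad \nb{\Skw R^+}\lesssim|R|s_\bullet,\label{eq:stepR}\\
\theta^+&=\theta+v+O(ss_\bullet+\nb{R}),\label{eq:stepT}\\
K^+&=(1-\gamma)K-\eta[\hat g,\hat\theta]\notag\\
&\qquad+O\big((|K|^2+\gamma s)\nb{K}+s\eta\nb{g}+|R|s_\bullet+\nb{\Skw R}\big).\label{eq:stepK}
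\end{align}
\end{lemma}

We show by induction that $|E_k|\le\frac12$ and $|K_k|\le2C_1\delta$. The constant $C_1\ge1$ is specified below and depends only on the constants in the two lemmas. We choose $c$ after $C_1$. The claim holds for $k=0$, and Lemma~\ref{lem:res} gives $|R_0|\lesssim c$.

Assume the claim for all $j\le k$. Then $s_j\le3C_1\delta\le1$, so Lemma~\ref{lem:step} applies to each of these steps. Let $C'$ be the constant in the first bound of \eqref{eq:stepR}, and take $c$ so small that $C'|R_0|\le\frac12$. Iterating that bound gives
\begin{equation}\label{eq:double}
\nb{R_j}\le2^{\,1-2^j}\nb{R_0}\qquad(j\le k+1).
\end{equation}
Since $\delta\le c\sqrt\gamma$, we have $|K_j|^2+\gamma s_j\le(4C_1^2c^2+3C_1c)\gamma$. For small $c$, equation \eqref{eq:stepK} therefore yields
\[
|K_{j+1}|\le(1-\gamma/2)|K_j|+C''\big(\eta G+|R_j|s_j+|\Skw R_j|\big),
\]
where $C''$ does not depend on $C_1$. Moreover, $|\Skw R_0|\lesssim|K_0|$, $|\Skw R_j|\lesssim|R_{j-1}|s_{j-1}$ for $1\le j\le k$, and $\sum_{j\le k}|R_j|\le2|R_0|$. Unrolling the recursion gives
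\[
|K_{k+1}|\le C_1\delta+C_1|R_0|\max_{j\le k}s_j ,
\]
and this is how we fix $C_1$. The right side is at most $2C_1\delta$ once $3C_1|R_0|\le1$. Finally, $|E_k|\lesssim c$ by Lemma~\ref{lem:res}, and $|\theta_{k+1}-\theta_k|\lesssim c$ by \eqref{eq:stepT}. Hence $|E_{k+1}|\le\frac12$. This closes the induction and proves \eqref{eq:double} for all $j$.

To find the point of $\cM_\eta$, apply $\Phi$ repeatedly to $Z_k$. The polynomial $\Phi$ is odd, so it preserves $\fg$. It fixes $0$ and $\pm1$, and its derivative vanishes there, so
\begin{equation}\label{eq:psi}
\Phi(z)^3-\Phi(z)=(z^3-z)^2\psi(z)
\end{equation}
for a polynomial $\psi$. As long as $|Z|\le3$, each application thus at least halves the residual and moves the matrix by $O(\nb{R})$. The total displacement in the spectral norm is $\lesssim c$, so the bound $|Z|\le3$ persists. The limit $\bar Z\in\fg$ satisfies $\bar Z^3=\bar Z$ and $\nb{\bar Z-Z_k}\lesssim\nb{R_k}$.

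Since $|\bar Z-\hat Q_k|\lesssim c$, the idempotents $\bar Z^2$ and $\hat Q_k^2$ are at distance less than $1$. They therefore have the same rank, which is $2p$. So $\bar Z\in\cM$, and $|\Skw\bar Z|<c_0$ for small $c$. Its image under \eqref{eq:read} is the required point.
\end{proof}

\begin{remark}
The floor disappears because $N_+$ and $N_-$ are nilpotent on $\cM$. The truncated exponentials are then exact, so the step preserves $\cM$ whatever the gradient is. At the same time, \eqref{eq:stepT} and \eqref{eq:stepK} show that on $\cM$ the step is the Euler step of \eqref{eq:angular} up to higher-order terms. OFGD therefore discretizes the same dynamics as FGD.
\end{remark}

\begin{remark}\label{rem:ns}
The Newton--Schulz map $\theta\mapsto\theta(I-E/2)$ sends each singular value $x$ to $x(3-x^2)/2$. It brings any full-rank $\theta$ with $|\theta|\le\sqrt2$ into the region of Theorem~\ref{thm:main} in $O(1+\log(1/\sigma_{\min}(\theta)))$ preliminary iterations. It also sends $E$ to $(E^3-3E^2)/4$. Applying it $q$ times to the output of a state in $\cM$ with $3|K|^2\le1$ thus gives an orthogonality error of at most $(3|K|^2)^{2^q}$.
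\end{remark}

Algorithm~\ref{alg} is written with square matrices of order $n+p$, but these need not be formed.

\begin{theorem}\label{thm:cost}
In the setting of Theorem~\ref{thm:main} with $K_0=0$, and after decreasing $c$, Algorithm~\ref{alg} can be carried out exactly with $O(np^2)$ additions and multiplications per step. The state is stored as $Z_k=A_kB_k^T$, where $A_k,B_k\in\R^{(n+p)\times4p}$ and $|A_k|,|B_k|\le2$ for all $k$.
\end{theorem}

The last theorem concerns the loss. Put $\Gamma(\theta)=f_\theta(\nabla\cL(\theta))$.

\begin{theorem}\label{thm:opt}
Suppose that on $\{|\theta|\le2\}$ we have $|\nabla\cL|\le\ell$ and $\nabla\cL$ is $\ell$-Lipschitz in the Frobenius norm. Suppose that $|g_k|\le5\ell$ and that, given the past, $g_k$ has mean $\Gamma(\theta_k)$ and $\E\norm{g_k-\Gamma(\theta_k)}^2\le\sigma^2$. Let $\theta_0\in\St$, $K_0=0$, and $\Delta=\cL(\theta_0)-\min_{\St}\cL$. There is an absolute constant $c_1>0$ such that, if $\eta\ell\le c_1\gamma^2$, then
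\[
\frac1T\sum_{k<T}\E\norm{\grad\cL(Q_k)}^2\lesssim\frac{\gamma\Delta}{\eta T}+\frac{\eta\ell\sigma^2}{\gamma^2}\qquad(T\ge1).
\]
If $\sigma=0$, then $\grad\cL(Q_k)\to0$, $\phi_k\to0$, and $V(\theta_k,\phi_k)\to0$.
\end{theorem}

For fixed $\gamma$, this gives the standard rates: $O(1/T)$ with exact gradients, and $O(1/\sqrt T)$ with noise and $\eta$ of order $T^{-1/2}$.

\section*{Toy Example}
For $n=2$ and $p=1$, the construction can be checked by hand. Write $\KL=\left[\begin{smallmatrix}0&-\omega\\ \omega&0\end{smallmatrix}\right]$. Then $Z^3=(\norm{\theta}^2-\omega^2)Z$, so $\cM$ is the hyperboloid $\norm{\theta}^2-\omega^2=1$. Start from $\theta=(1,0)^T$ and $\omega=0$, and let $\eta g=(0,-y)^T$. With $a=1+y^2/8$, one step gives
\[
\theta^+=\big(2a^2-1,\;-ay^3/32\big)^T,\qquad \omega^+=a\,(y+y^3/32).
\]
The angular velocity is $y+O(y^3)$, as expected of a momentum update. Since $y^2+y^4/16=4(a^2-1)$,
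\[
\norm{\theta^+}^2-(\omega^+)^2=(2a^2-1)^2-4a^2(a^2-1)=1
\]
for every $y$.

\section*{Conclusion and Discussion}
We have strengthened the stability theorem of Bu and Chang in two ways. In continuous time, an inverse-free system attracts all full-rank states to the tangent bundle. In discrete time, no polynomial update that responds to gradients can preserve that bundle, but a fixed deformation of it is preserved exactly and attracts at a doubly exponential rate under arbitrary bounded gradients.

Both results concern new extensions of the dynamics \eqref{eq:orig}, and neither is a statement about the original FGD update. The discrete theorem is local unless it is preceded by the iterations of Remark~\ref{rem:ns}. It assumes exact arithmetic, and we have not optimized its constants. OFGD needs considerably more matrix products per step than FGD, and we report no training experiments. Reducing the number of products, and treating other real flag manifolds in the same way, are natural next steps.

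\section*{Supplementary Material}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
On $T\St$ we have $\theta^T\phi=A$. Hence $M\theta=\phi+\theta A$, $M\phi=\phi A-\theta\phi^T\phi$, and $\pi_\theta=f_\theta$. The terms with $\alpha$ vanish, and we recover \eqref{eq:orig}.

In general, put $\Sigma=\theta^T\theta$ and $W=\theta^T\phi=S+A$. Since $M$ and $A$ are skew,
\begin{align*}
\dot E&=[A,E]-\tfrac\alpha2\Sigma E,\\
\dot W&=[A,W]-\big(\gamma W+\theta^T\pi_\theta(\nabla\cL)\big)/\eta+\tfrac\alpha4\big([W,E]-2\Sigma AE-2\Sigma S\big).
\end{align*}
The matrices $\theta^T\pi_\theta(\nabla\cL)$, $[S,E]$, and $EAE$ are skew. In particular, $\Sym[W,E]=[A,E]=2\Sym(\Sigma AE)$. Therefore
\[
\dot S=[A,S]-\tfrac\gamma\eta S-\tfrac\alpha2\Sym(\Sigma S).
\]
As $\inp{E,[A,E]}=\inp{S,[A,S]}=0$, we obtain $\dot V\le-\alpha\lambda_{\min}(\Sigma)V\le0$. So $\theta$ and $S$ are bounded on the maximal interval of existence. Because $\inp{\phi,M\phi-\phi A}=0$, there is a constant $b$, depending on the trajectory and the parameters, such that
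\begin{equation}\label{eq:phi}
\tfrac12\tfrac{d}{dt}\norm\phi^2\le-\big(\gamma/\eta-b\norm E\big)\norm\phi^2+b\norm\phi .
\end{equation}
This excludes blow-up in finite time.

Let $\dot O=AO$ with $O(0)=I$. Then $O$ is orthogonal, and $\bar\Sigma=O^T\Sigma O$ satisfies $\dot{\bar\Sigma}=\frac\alpha2\bar\Sigma(I-\bar\Sigma)$. Its eigenvalues solve the scalar logistic equation, so
\[
\lambda_{\min}(\Sigma(t))=\frac{\mu e^{\alpha t/2}}{1+\mu(e^{\alpha t/2}-1)} .
\]
This settles the rank-deficient case, and integrating the inequality for $\dot V$ gives the stated bound. If $\mu>0$, then $E\to0$, and \eqref{eq:phi} shows that $\phi$ is bounded. The distance from $(\theta,\phi)$ to $(Q,f_Q(\phi))\in T\St$ is then at most a constant times $\sqrt V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
We use two classical facts \citep{be}. If a real polynomial $h$ of degree at most $d$ is bounded in absolute value by $\epsilon$ on $[-r,r]$, then $|h(\tau)|\le\epsilon(2|\tau|/r)^d$ for $|\tau|\ge r$ (Chebyshev), and $|h'(0)|\le d\epsilon/r$ (Bernstein).

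Put $\rho=2m/\lambda\ge G$. Suppose that the maximum is at most $(G/2\rho)^{2m}=(\lambda G/4m)^{2m}$. Apply the first fact to $|\theta(\tau)u|^2-1$ for unit vectors $u$. It gives $|\theta(\tau)|\le\sqrt2$ on $[-\rho,\rho]$. Apply the second fact to $w^T\theta(\tau)u$ for unit vectors $u,w$. It gives $\lambda\le\sqrt2\,m/\rho=\lambda/\sqrt2$, a contradiction.
\end{proof}

The next two proofs share some identities. For any block-diagonal skew $K$, put
\[
\Lambda_\theta(K)=\hat\theta^2K+\hat\theta K\hat\theta+K\hat\theta^2-K=\diag(\Lambda_{\mathrm L},\Lambda_{\mathrm R}),
\]
so that
\begin{align*}
\Lambda_{\mathrm L}&=\theta\theta^T\KL+\theta\KR\theta^T+\KL\theta\theta^T-\KL,\\
\Lambda_{\mathrm R}&=\theta^T\theta\KR+\theta^T\KL\theta+\KR\theta^T\theta-\KR .
\end{align*}
Expanding $(\hat\theta+K)^3$ gives
\begin{equation}\label{eq:parts}
\Sym R=\widehat{\theta E}+\hat\theta K^2+K\hat\theta K+K^2\hat\theta,\qquad \Skw R=\Lambda_\theta(K)+K^3 .
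\end{equation}
Substituting $x=v=v_\theta(K)$ in \eqref{eq:bracket} gives
\begin{equation}\label{eq:recover}
[\hat v,\hat\theta]-K=\diag\big(\Lambda_{\mathrm L},\;-2\Lambda_{\mathrm R}+\tfrac32(E\KR+\KR E)\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
For $Z\in\cM$, the matrices $P=\frac12(Z^2+Z)$ and $P^*=\frac12(Z^2-Z)$ are the spectral projectors for the eigenvalues $1$ and $-1$. Each has rank $p$, and $P^*P=PP^*=0$. Conversely, any rank-$p$ idempotent with $P^*P=PP^*=0$ gives $Z=P-P^*\in\cM$.

The equation $P^*P=0$ says that the form $x^TJy$ vanishes on the range of $P$. This range therefore meets $\R^n\times\{0\}$ trivially, and it is spanned by $a=2^{-1/2}\left[\begin{smallmatrix}X\\ I\end{smallmatrix}\right]$ for a unique $X\in\St$. Write $P=ab^T$. The remaining conditions are $b^Ta=I$ and $b^TJb=0$. The columns of $a$ and $Ja$ form an orthonormal basis of $\operatorname{range}(X)\times\R^p$. So the first condition means that
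\[
b=a+JaF+\begin{bmatrix}w\\0\end{bmatrix},\qquad F\in\R^{p\times p},\quad X^Tw=0,
\]
and the second becomes $F+F^T+w^Tw=0$. Thus $Z$ corresponds bijectively to the point $(X,\,X\Skw F+w)$ of $T\St$. The map from $T\St$ to $\cM$ is polynomial. Its inverse extends smoothly to a neighborhood of $\cM$, because $X=(PP^T)_{12}(PP^T)_{22}^{-1}$ and $b=P^Ta$. This proves the first claim.

On the $p$-dimensional range of $P$ we have $x^T\hat\theta x=x^TZx=|x|^2$. By the Courant--Fischer theorem, all singular values of $\theta$ are at least $1$, so $E\succeq0$. By \eqref{eq:parts} with $R=0$, we have $|\theta|(|\theta|^2-1)\le3|K|^2|\theta|$, so $E\preceq3|K|^2I$.

Now let $Z,Z'\in\cM$ with $|K|,|K'|<c_0\le1$. By \eqref{eq:parts} and \eqref{eq:read},
\[
\Lambda_\theta(K-K')=K'^3-K^3+O(\nb{\theta-\theta'}),\qquad v_\theta(K-K')=v-v'+O(\nb{\theta-\theta'}).
\]
Applying \eqref{eq:recover} to $K-K'$ yields
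\[
\nb{K-K'}\lesssim\nb{v-v'}+\nb{\theta-\theta'}+c_0^2\nb{K-K'} .
\]
For small $c_0$ the last term is absorbed. The smooth map $Z\mapsto(\theta,v)$ thus has a Lipschitz inverse on this set, and so it is an embedding. Applying \eqref{eq:recover} to $K$ itself gives $|K|\lesssim|v|=\eta|\phi|$ in the same way. The two bounds on $\cM_\eta$ follow, since $\Sym(\theta^Tv)=\frac12\Sym(E\KR)$. Finally, $\hat\theta\in\cM$ for every $\theta\in\St$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
The first two bounds follow directly from \eqref{eq:parts}. The third follows from \eqref{eq:parts} and $\nb{E}\le\sqrt2\,\nb{\theta E}$. For the last, insert $\Lambda_\theta(K)=\Skw R-K^3$ and $|E|\lesssim|K|^2+|R|$ in \eqref{eq:recover}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $Y=\Omega-\hat d$, where $\Omega=\diag(\KL,-\frac12\KR)$ and $d=\gamma v+\eta g$. Then $Y\in\fg$, $|Z|\le3$, and $\nb{\Omega}+\nb{d}\lesssim s_\bullet$. Call a sum of products \textit{mixed} if each product has a factor $R$ and a factor $Y$, and its other factors are bounded in the spectral norm by absolute constants. A mixed sum is both $O(\nb R)$ and $O(|R|s_\bullet)$.

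\textit{Step 1: the move creates no residual.}
We have $\sum_iP_i=I$ and $P_i^*=P_{-i}$. Hence $(P_iYP_j)^*=-P_{-j}YP_{-i}$, and so $N_\pm\in\fg$. Also $\tilde Z=UZU^*\in\fg$, and $Z^+\in\fg$ because $\Phi$ is odd.

As polynomials in $Z$, both $ZP_i-iP_i$ and $P_iP_j$ with $i\ne j$ vanish at $0,\pm1$. They are therefore multiples of $R$. A term of $N_+^3$ has the form
\[
P_{i_1}YP_{j_1}P_{i_2}YP_{j_2}P_{i_3}YP_{j_3},\qquad i_1>j_1,\quad i_2>j_2,\quad i_3>j_3 .
\]
If $j_1=i_2$ and $j_2=i_3$, then $i_1>i_2>i_3>j_3$, which is impossible with three index values. So $N_+^3$ is mixed, and likewise $N_-^3$. For $L\in\fg$,
\[
\mathsf e(L)^*\mathsf e(L)=\mathsf e(-L)\,\mathsf e(L)=I+\tfrac14L^4 .
\]
Applying this to the three factors of $U$ shows that $U^*U-I$ is mixed. The residual of $\tilde Z$ is
\[
\tilde R=U\big(Z(U^*U)Z(U^*U)Z-Z\big)U^* ,
\]
and every term of $U-I$ and $U^*-I$ has a factor $Y$. Hence $\tilde R-R$ is mixed. In particular,
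\begin{equation}\label{eq:tildeR}
\nb{\tilde R}\lesssim\nb R,\qquad\nb{\Skw\tilde R}\lesssim\nb{\Skw R}+|R|s_\bullet .
\end{equation}

\textit{Step 2: the feedback.}
By \eqref{eq:psi}, $R^+=\tilde R\,\psi(\tilde Z)\tilde R$, which gives the first bound in \eqref{eq:stepR}. Since $\tilde Z=\hat\theta+O(s_\bullet)$, each of these three factors differs from its transpose by $O(s_\bullet)$. When we telescope $R^+-(R^+)^T$, every term retains a factor $\tilde R$ or $\tilde R^T$. This gives the second bound. Similarly, from $Z^+-\tilde Z=\tilde R-\frac32\tilde Z\tilde R\tilde Z$ and \eqref{eq:tildeR},
\begin{equation}\label{eq:fb}
Z^+-\tilde Z=O(\nb R),\qquad\Skw(Z^+-\tilde Z)=O(\nb{\Skw R}+|R|s_\bullet).
\end{equation}

\textit{Step 3: expansion of the move.}
Put
\[
N=N_++N_-=Y-\sum_iP_iYP_i,\qquad \epsilon=|K|^2\nb K+s\nb d\lesssim ss_\bullet .
\]
By the symmetric arrangement of its factors, $U$ equals $I+N+\frac12N^2$ up to products with at least three factors $Y$. The same holds for $U^*$ and $I-N+\frac12N^2$. Such products are $O(\epsilon)$, as one sees by substituting $Y=\Omega-\hat d$. Thus
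\[
\tilde Z=Z+[N,Z]+\tfrac12[N,[N,Z]]+O(\epsilon).
\]
Each $[P_iYP_i,Z]$ is mixed, so $[N,Z]-[Y,Z]$ is mixed. Since $[\Omega,K]=0$ and $[\Omega,\hat\theta]=\hat v$,
\[
[Y,Z]=\hat v-[\hat d,\hat\theta]-[\hat d,K]=\hat v-[\hat d,\hat\theta]+O(\epsilon).
\]
Each product in $[N,[N,Z]]$ has two factors $Y$. This term is therefore $O(ss_\bullet)$, and it changes by $O(\epsilon)$ if we replace $(Z,Y)$ by $(\hat\theta,\Omega)$ throughout. After the replacement the $P_i$ are symmetric and $N$ is skew, so the double commutator is symmetric. Hence $\Skw[N,[N,Z]]=O(\epsilon)$. Taking symmetric and skew parts, we get
\begin{align*}
\Sym\tilde Z&=\hat\theta+\hat v+O(ss_\bullet+\nb R),\\
\Skw\tilde Z&=K-\gamma[\hat v,\hat\theta]-\eta[\hat g,\hat\theta]+O(\epsilon+|R|s_\bullet).
\end{align*}
Together with \eqref{eq:fb}, Lemma~\ref{lem:res}, and $\nb d\lesssim\gamma\nb K+\eta\nb g$, these give \eqref{eq:stepT} and \eqref{eq:stepK}.
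\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
All error terms in this proof are in the spectral norm. We split each factor into two blocks of $2p$ columns. Initially, $Z_0=AB^T$ with
\[
A=\left(\begin{bmatrix}\theta_0&0\\0&I\end{bmatrix},\,0\right),\qquad B=\left(\begin{bmatrix}0&\theta_0\\I&0\end{bmatrix},\,0\right).
\]
Given $Z=AB^T$, put
\[
A'=\tilde ZUA,\qquad B'=\big(\tfrac12U^*(5\tilde Z-3\tilde Z^3)\big)^TB .
\]
Then $A'B'^T=\Phi(\tilde Z)=Z^+$. The matrices $\theta$ and $v$ can be computed from $A,B$ in $O(np^2)$ operations. Each multiplier above is a fixed polynomial in $Z,Z^T,J,\hat v,\hat g$, and each of these five matrices acts on a block of $4p$ columns in $O(np^2)$ operations.

To keep the factors bounded, we rebalance them. Write $A'=(A'_1,A'_2)$ and $B'=(B'_1,B'_2)$. With $D=\frac12(I-A_1'^TA_1')$, set
\[
T_1=\begin{bmatrix}D&D\\-D&-D\end{bmatrix},\quad
T_2=\begin{bmatrix}0&-D-A_1'^TA_2'\\0&0\end{bmatrix},\quad
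T_3=\begin{bmatrix}0&0\\D+B_2'^TB_1'&0\end{bmatrix},
\]
and
\[
A^+=A'(I+T_1)(I+T_2)(I+T_3),\qquad B^+=B'(I-T_1^T)(I-T_2^T)(I-T_3^T).
\]
Since $T_i^2=0$, we have $A^+(B^+)^T=Z^+$ exactly. The cost is again $O(np^2)$.

Call a pair $((a,0),(b,0))$ \textit{balanced at} $Q$ if $a=\diag(Q,I)O$ for an orthogonal $O$ and $b=\hat Qa$. Then $a$ and $b$ are orthonormal bases of the range of $\hat Q$, and $ab^T=ba^T=\hat Q$. We show that the factors at step $k$ are within a small absolute distance $\tau\le1$ of a pair balanced at $Q_k$. For $k=0$ the distance is at most $c$.

Suppose the claim holds at step $k$, and write $Q=Q_k$. By the proof of Theorem~\ref{thm:main}, $U=I+O(c)$, and each of $\tilde Z$, $Z^+$, and $\hat Q_{k+1}$ equals $\hat Q+O(c)$. Hence $A'=\hat QA+O(c)$ and $B'=\hat QB+O(c)$. That is,
\[
A'=b\,(I+u_1,\;u_2)+O(c),\qquad B'=a\,(I+w_1,\;w_2)+O(c),\qquad u_i,w_i=O(\tau).
\]
Write $\approx$ for equality up to $O(\tau^2+c)$. From $A'B'^T\approx ba^T$ we get $w_1\approx-u_1^T$. Also $D\approx-\Sym u_1$, and
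\[
T_1+T_2+T_3\approx\begin{bmatrix}D&-u_2\\w_2^T&-D\end{bmatrix}.
\]
With the orthogonal matrix $O'=\exp(\Skw u_1)$, it follows that
\[
A^+\approx b\,(I+u_1+D,\;0)\approx(bO',0),\qquad B^+\approx a\,(I+w_1-D,\;0)\approx(aO',0).
\]
The pair $((bO',0),(aO',0))$ is balanced at $Q_k$, and so it is within $O(c)$ of a pair balanced at $Q_{k+1}$. The new distance is thus at most $C_2(\tau^2+c)$, with an absolute $C_2\ge1$. Taking $\tau=1/(2C_2)$ and $c\le\tau^2$ closes the induction. Hence $|A_k|,|B_k|\le1+\tau\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
All error terms in this proof are in the Frobenius norm, and $C$ denotes absolute constants. For small $c_1$, Theorem~\ref{thm:main} applies with $G=5\ell$. It gives $R_k=0$ and $s_k\lesssim\bar s:=\eta\ell/\gamma\le c_1\gamma$. The map $\Gamma$ is $C\ell$-Lipschitz on $\{|\theta|\le2\}$. Put $\Gamma_k=\Gamma(Q_k)=\grad\cL(Q_k)$, $t_k=\norm{K_k}+\eta\norm{g_k}$, and
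\[
\mathcal G=\sum_{k<T}\E\norm{\Gamma_k}^2,\qquad \mathcal T=\sum_{k<T}\E t_k^2+\gamma^{-1}\E\norm{K_T}^2 .
\]
By Lemma~\ref{lem:res}, $\norm{\theta_k-Q_k}\lesssim\bar s\norm{K_k}$.

Equation \eqref{eq:stepK} gives $\norm{K_{k+1}}\le(1-\gamma/2)\norm{K_k}+C\eta\norm{g_k}$. Young's convolution inequality bounds the sum in $\mathcal T$, and the Cauchy--Schwarz inequality bounds its last term. The result is $\mathcal T\lesssim\eta^2\gamma^{-2}\sum_{k<T}\E\norm{g_k}^2$. We have $\E\norm{g_k}^2\lesssim\E\norm{\Gamma_k}^2+\ell^2\E\norm{K_k}^2+\sigma^2$, and the middle term is absorbed because $\eta\ell/\gamma\le c_1$. Thus
\begin{equation}\label{eq:T}
\mathcal T\lesssim\eta^2\gamma^{-2}(\mathcal G+T\sigma^2).
\end{equation}

For $Q,Q'\in\St$ we have $\Sym(Q^T(Q'-Q))=-\frac12(Q'-Q)^T(Q'-Q)$. With the Euclidean descent lemma, this gives
\begin{equation}\label{eq:descent}
\cL(Q')\le\cL(Q)+\inp{\Gamma(Q),Q'-Q}+\ell\norm{Q'-Q}^2 .
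\end{equation}
Take $x=\beta\Gamma(Q)/\ell$ with a small absolute $\beta>0$, and $Q'=(Q-x)(I+x^Tx)^{-1/2}=Q-x+O(\beta\norm x)$. Then \eqref{eq:descent} shows that
\begin{equation}\label{eq:gap}
\norm{\Gamma(Q)}^2\lesssim\ell\big(\cL(Q)-\min\nolimits_{\St}\cL\big).
\end{equation}

By \eqref{eq:stepT}, \eqref{eq:stepK}, and \eqref{eq:bracket},
\[
Q_{k+1}-Q_k=v_k+O(\bar st_k),\qquad v_{k+1}=(1-\gamma)v_k-\eta f_{Q_k}(g_k)+O(\bar st_k).
\]
Let $F_k=\gamma\cL(Q_k)+\inp{\Gamma_k,v_k}$. We use \eqref{eq:descent}, the bound $\norm{\Gamma_{k+1}-\Gamma_k}\lesssim\ell t_k$, and the tangency of $\Gamma_k$ at $Q_k$. The terms $\pm\gamma\inp{\Gamma_k,v_k}$ cancel, leaving
\[
F_{k+1}-F_k\le-\eta\inp{\Gamma_k,g_k}+C\bar st_k\norm{\Gamma_k}+C\ell t_k^2 .
\]
Given the past, $g_k$ has mean $\Gamma_k+O(\ell\bar s\norm{K_k})$. Since $\eta\ell\le1$ and $\bar s^2/\eta\le\ell$, Young's inequality gives
\[
\E(F_{k+1}-F_k)\le-\tfrac\eta2\E\norm{\Gamma_k}^2+C\ell\,\E t_k^2 .
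\]
Now $F_0=\gamma\cL(\theta_0)$, while \eqref{eq:gap} and Young's inequality give $F_T\ge\gamma\min_{\St}\cL-C\ell\norm{K_T}^2/\gamma$. Summing over $k$ and using \eqref{eq:T},
\[
\tfrac\eta2\mathcal G\le\gamma\Delta+C\ell\,\mathcal T\le\gamma\Delta+C\ell\eta^2\gamma^{-2}(\mathcal G+T\sigma^2).
\]
For small $c_1$, the term with $\mathcal G$ on the right is absorbed, which proves the stated bound.

If $\sigma=0$, then $\mathcal G$ and $\mathcal T$ are bounded uniformly in $T$. Hence $\Gamma_k\to0$ and $K_k\to0$. Then $\phi_k\to0$ by \eqref{eq:read} and $E_k\to0$ by Lemma~\ref{lem:res}, so $V(\theta_k,\phi_k)\to0$.
\end{proof}

\end{document}
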